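# Learning Weighted Submanifolds under Riemannian Gaussian Noise: Sharp Polynomial Rates on Spheres and Projective Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Directions, rotations and shapes can be modelled as noisy samples from a weighted submanifold of a known manifold. Miolane and Holmes fitted such a model with a Riemannian variational autoencoder and found that its 2-Wasserstein error need not vanish as the sample size $n$ grows. We ask how small any method can make this error when the Riemannian Gaussian noise has a fixed, known level. In Euclidean space, only logarithmic rates are possible. We show that the rate is polynomial on spheres and projective spaces, at every noise level. For closed connected submanifolds of dimension $L\ge1$ and positive codimension, with uniformly bi-Lipschitz, uniformly $C^k$ parameterizations ($k\ge2$), the minimax rate is $n^{-k/(2k+2L+m)}$. Here $m$ is the codimension of the cut locus. On compact connected Lie groups with a rational bi-invariant metric, all probability measures can be learned at a polynomial rate, for almost every noise level. In contrast, no polynomial rate is possible on a Hadamard manifold whose curvature tensor and its covariant derivatives are bounded. All constants depend on the noise level.

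## 1. Introduction

Representation learning for manifold-valued data looks for a low-dimensional subspace near which the observations lie. Miolane and Holmes [1] describe this subspace as a *weighted submanifold*: a submanifold $N$ of a known manifold $M$, carrying a probability measure $\nu$. The observations are draws from $\nu$ corrupted by Riemannian Gaussian noise of level $\sigma$.

They propose to study the 2-Wasserstein error $d(n,\sigma)$ of the learned submanifold. For their Riemannian variational autoencoder (rVAE), they report that this error does not vanish on $\mathbb R^2$, on the sphere $S^2$ or on the hyperbolic plane. They also suggest, for reasons of expressiveness, that negative curvature can be preferable.

How far can $d(n,\sigma)$ be improved? We show that the answer differs among their three test spaces. For closed $C^k$ curves on $S^2$, the best possible error has order $n^{-k/(2k+4)}$. On the other two spaces, it decays more slowly than every power of $n$.

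The reason is the cut locus. On a sphere, the Riemannian Gaussian density has a conical singularity at the antipode of its center. Observations that land near the antipode therefore retain fine information about $\nu$.

### 1.1. Related Work

We sort earlier results by three questions:

- Is the target a density, or a measure on an unknown submanifold?
- Is the ambient space Euclidean or curved?
- Is the noise Gaussian, or is it assumed to smooth by only finitely many derivatives?

#### 1.1.1. Learning Submanifolds of Euclidean Spaces

Without noise, measures on unknown submanifolds can be learned at polynomial rates [6, 7]. Stéphanovitch [8] proves interpolation inequalities between integral probability metrics for such measures. These are the closest relatives of our Lemma 1.

Under Gaussian noise of fixed variance, Genovese et al. [3] prove a logarithmic lower bound for manifold estimation. Dedecker and Michel [4] obtain logarithmic Wasserstein rates for general measures. Polynomial Wasserstein rates are known when the Fourier transform of the noise decays polynomially; see [5].

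#### 1.1.2. Deconvolution on Manifolds

Spectral deconvolution of densities is classical on spheres [9, 10] and on compact groups [11]. These works assume that the Fourier coefficients of the noise are invertible, with prescribed bounds. We use their idea of spectral inversion. For the Riemannian Gaussian the bounds have to be proved, and invertibility fails at some noise levels. Our targets are also singular measures with unknown support.

Da Costa et al. [12] show that the Gaussian kernel fails to be positive definite on compact symmetric spaces, which is the source of the sign changes used below. Jaffe, Santoro and Sen [13] study the related task of denoising manifold-valued measurements by empirical Bayes. We know of no earlier minimax rate for submanifolds under Riemannian Gaussian noise on a curved space.

### 1.2. Contribution and Outline

Section 2 sets up the model, and Section 3 measures how much the noise smooths. Section 4 gives the rates below, for fixed and known $\sigma$. The class $\mathcal N$ consists of uniformly regular closed $C^k$ submanifolds of dimension $L$ (Definition 1).

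| Ambient manifold | Target | Noise levels | Minimax error |
|---|---|---|---|
| $S^D$ | $\mathcal N$ | all | $\asymp n^{-k/(2k+2L+D)}$ |
| Real projective spaces, including $SO(3)$ | $\mathcal N$ | all | $\asymp n^{-k/(2k+2L+1)}$ |
| Complex projective spaces (Kendall's planar shape spaces) | $\mathcal N$ | all | $\asymp n^{-k/(2k+2L+2)}$ |
| Compact connected Lie groups, rational metric | all probability measures | almost all | $O(n^{-\alpha})$ for some $\alpha>0$ |
| Hadamard manifolds of bounded geometry | $\mathcal N$ | all | slower than every $n^{-\alpha}$ |

The proofs are in the supplementary materials.

## 2. Generative Model and Weighted Submanifolds

### 2.1. Review of the noise model

Let $M$ be a complete Riemannian manifold of dimension $D$. Following [1, 2], the noise has density

$$
p(x\mid y)=\frac1{C(y,\sigma)}\exp\Big(-\frac{d_M(x,y)^2}{2\sigma^2}\Big).
$$

We observe $n$ independent points $X_1,\dots,X_n$ with density

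$$
K\nu(x)=\int p(x\mid y)\,d\nu(y).
$$

We write $W_1$ and $W_2$ for the Wasserstein distances associated with $d_M$.

### 2.2. Weighted submanifolds

Fix a closed connected Riemannian manifold $Z$ of volume one and dimension $L$, where $1\le L<D$. It serves as the latent space. To measure derivatives, fix a smooth proper embedding of $M$ in a Euclidean space.

**Definition 1 (Regular weighted submanifolds).** For an integer $k\ge2$, let $\mathcal N$ be the set of measures $\nu=f_*\mathrm{vol}_Z$, where $f:Z\to M$ satisfies

$$
\|f\|_{C^k}\le A,\qquad |f(z)-f(z')|\ge d_Z(z,z')/A\quad\text{for all }z,z'.
$$

We assume that some smooth embedding $f_0$ satisfies both conditions with $A/2$ in place of $A$. The support of $\nu$ is denoted by $N$.

**Definition 2 (Minimax error).** With the infimum taken over all estimators, set

$$
R_n=\inf_{\hat\nu}\ \sup_{\nu\in\mathcal N}\ \mathbb E\,W_2(\hat\nu,\nu).
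$$

### 2.3. Ambient manifolds

A *compact rank-one space* is a sphere, a real, complex or quaternionic projective space, or the Cayley plane, with its standard metric. The cut locus of a point has codimension $m=D,1,2,4,8$, respectively.

A bi-invariant metric on a compact connected Lie group is *rational* if the lattice $\ker(\exp)$ of a maximal torus has a Gram matrix proportional to a rational matrix. Examples are the Killing metric of a semisimple group and the Frobenius metrics of $SO(p)$, $SU(p)$ and $U(p)$.

A Hadamard manifold has *bounded geometry* if its curvature tensor and each of its covariant derivatives are bounded. Examples are Euclidean space, hyperbolic space, and the symmetric positive definite matrices with the affine-invariant or Log-Euclidean metric.

## 3. Smoothing by Riemannian Gaussian Noise

### 3.1. Spheres and projective spaces

On a compact rank-one space, $K$ acts on the $\ell$-th Laplace eigenspace by a scalar $\kappa_\ell$.

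**Proposition 1.** *On a compact rank-one space, for every $\sigma>0$ there is $c_\sigma>0$ such that*

$$
\kappa_\ell\sim(-1)^{\ell+1}c_\sigma\,\ell^{-\beta}\quad(\ell\to\infty),\qquad \beta=\frac{D+m}{2}+1.
$$

*The set $\mathcal E$ of noise levels at which some $\kappa_\ell$ vanishes is countably infinite.*

The noise therefore smooths by exactly $\beta$ derivatives, apart from a finite-dimensional kernel.

### 3.2. Compact Lie groups

In higher rank, the contributions of different parts of the cut locus can cancel. An arithmetic argument shows that, for almost every $\sigma$, the cancellation costs at most a power of the frequency.

**Proposition 2.** *Let $M$ be a compact connected Lie group with a rational bi-invariant metric. For almost every $\sigma>0$, the operator $K$ is injective, and there are $\beta,C<\infty$ such that $\|K^{-1}F\|_{L^2}\le C\|F\|_{H^\beta}$ for all smooth $F$.*

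## 4. Optimal Goodness of Fit

### 4.1. The sharp rate

**Theorem 1.** *Let $M$ be a compact rank-one space and let $\mathcal N$ be as in Definition 1. For every known $\sigma>0$, there are $c,C>0$ such that, for all large $n$,*

$$
c\,n^{-k/(2k+2L+m)}\le R_n\le C\,n^{-k/(2k+2L+m)}.
$$

*The same bounds hold with $W_1$ in place of $W_2$.*

Within each family of projective spaces, the exponent does not depend on the ambient dimension. To attain it, the estimator first locates $N$ roughly and then deconvolves only in tubes around that location. The theorem includes the exceptional noise levels $\sigma\in\mathcal E$.

### 4.2. Arbitrary latent distributions

**Theorem 2.** *Suppose that $M$ is a compact rank-one space and $\sigma\notin\mathcal E$, or that $(M,\sigma)$ satisfies the conclusion of Proposition 2. Then there are $\alpha,C>0$ and an estimator such that $\mathbb E W_2(\hat\nu,\nu)\le Cn^{-\alpha}$ for every probability measure $\nu$ on $M$.*

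*On a compact rank-one space with $\sigma\in\mathcal E$, two distinct smooth positive densities generate the same data distribution.*

The first part covers every decoder with the Gaussian latent prior of [1]. The second part shows why positive codimension matters in Theorem 1.

### 4.3. Manifolds without a cut locus

**Theorem 3.** *Let $M$ be a Hadamard manifold of bounded geometry and let $\mathcal N$ be as in Definition 1. For all $\sigma>0$ and $\alpha>0$, we have $n^\alpha R_n\to\infty$.*

*The same conclusion holds on a closed manifold if the noise density $p(x\mid y)$ is replaced by one that is smooth and positive on $M\times M$.*

In particular, von Mises–Fisher noise and heat-kernel noise allow no polynomial rate on the sphere. Compactness alone does not explain Theorem 1.

### 4.4. A remark on scope

These results are asymptotic at fixed $\sigma$. The constant $c_\sigma$ contains the factor $\exp(-\operatorname{diam}(M)^2/2\sigma^2)$, so we claim no gain at moderate sample sizes when the noise is small. Our estimators are not ELBO maximizers, and we do not claim that they are computationally efficient.

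## 5. Conclusion

For the noise model of the rVAE, the best achievable error depends strongly on the ambient manifold. For regular closed submanifolds of spheres and projective spaces, it is a power of $n$ determined by $k$, $L$ and the codimension of the cut locus. On Hadamard manifolds of bounded geometry, no architecture or training method reaches any power of $n$ uniformly over the same class. We leave open the sharp exponents in higher rank and the case of a general closed manifold.

---

# Supplementary Materials

## A. Elements of Geometry

Constants $c,C$ may depend on $M,Z,k,A,\sigma$, but not on $\nu$, $n$ or the scales $r,h$. We write $\nu(F)=\int F\,d\nu$, and $d_H$ for the Hausdorff distance. For compact $M$, three standard facts hold uniformly on $\mathcal N$.

**(G1)** For $r\le1$, the set $N$ is covered by $Cr^{-L}$ balls of radius $r$. Also, $\nu(B(y,r))\ge c_0r^L$ for $y\in N$. Both statements follow because $f$ is Lipschitz.

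**(G2)** We have $\operatorname{Var}_\nu\Psi\le C\nu(|\nabla\Psi|^2)$ for $C^1$ functions $\Psi$. This is the Poincaré inequality of $Z$ applied to $\Psi\circ f$.

**(G3)** Suppose that $d_H(N,N')$ is below a small constant. Then there are boundedly many charts $(x,y)\in B\times B'\subset\mathbb R^L\times\mathbb R^{D-L}$, with $B,B'$ centered balls of fixed radius, such that:

- There are smooth functions $\theta_i$, compactly supported in the part $\frac14B\times B'$ of the $i$-th chart, with $\sum_i\theta_i=1$ on $N\cup N'$. The charts and the $\theta_i$ have uniformly bounded derivatives of each order.
- In each chart, $N$ and $N'$ are graphs of maps $u,u':B\to\frac12B'$. These maps are bounded in $C^k$, and $|u-u'|\le Cd_H(N,N')$.
- The measures $\nu,\nu'$ have densities $w,w'\ge c$ with respect to $dx$, bounded in $C^{k-1}$.

To see this, take normal coordinates of small radius $r_0$ at a point of $N$, adapted to its tangent space. The bi-Lipschitz and $C^2$ bounds make each of $N,N'$ a single graph of slope $O(r_0)$ over its own tangent plane. The angle between the two planes is $O(r_0+d_H(N,N')/r_0)$. The inverse function theorem then gives the stated bounds.

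## B. Proof of Proposition 1

Rescale $M$ to have diameter $\pi$, and put $t=1/(2\sigma^2)$. Let $\theta$ be the distance to a fixed point and let $u=\cos\theta$.

We use the following classical facts [14]. Under normalized volume, $u$ has density proportional to

$$
w(u)=(1-u)^a(1+u)^b,\qquad a=\tfrac D2-1,\quad b=\tfrac m2-1.
$$

The Laplace eigenvalues are $\ell(\ell+a+b+1)$. The zonal eigenfunctions are the normalized Jacobi polynomials $\varphi_\ell=P_\ell^{(a,b)}/P_\ell^{(a,b)}(1)$, and $|\varphi_\ell|\le1$. Finally,

$$
\kappa_\ell=\frac{\int g\varphi_\ell w\,du}{\int gw\,du},\qquad g(u)=e^{-t\arccos^2u}.
$$

**Asymptotics.** The series

$$
\arccos^2u=\sum_{j\ge1}\frac{2^{j+1}(1-u)^j}{j^2\binom{2j}{j}}\tag{1}
$$

converges uniformly on $[-1,1]$ and shows that $g$ is analytic on $(-1,1]$. Near $u=-1$, we have $\pi-\theta=2\arcsin\sqrt{(1+u)/2}$. Hence, for any even $J$,

$$
g(u)=\sum_{j<J}g_j(1+u)^{j+1/2}+G(u),\qquad G\in C^J[-1,1],
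$$

where $g_0=2\sqrt2\,\pi t\,e^{-t\pi^2}>0$.

The function $\cos\theta$ is smooth on $M$, since it is affine in $\varphi_1$. Integrating by parts with $J/2$ Laplacians therefore gives $\int G\varphi_\ell w=O(\ell^{-J})$.

For polynomials $v$, and for $v=(1+u)^\gamma$ with $\gamma>0$, Rodrigues' formula gives

$$
\int v\varphi_\ell w\,du=\frac{\Gamma(a+1)}{2^\ell\Gamma(a+\ell+1)}\int v^{(\ell)}(1-u)^{a+\ell}(1+u)^{b+\ell}\,du.\tag{2}
$$

For $v=(1+u)^\gamma$ with $\gamma$ not an integer, this equals

$$
(-1)^\ell\,\frac{2^{a+b+\gamma+1}\Gamma(a+1)\Gamma(b+\gamma+1)}{\Gamma(-\gamma)}\cdot\frac{\Gamma(\ell-\gamma)}{\Gamma(\ell+a+b+\gamma+2)}.
$$

The last ratio is asymptotic to $\ell^{-(a+b+2\gamma+2)}$. If $J>\beta$, the term $\gamma=1/2$ dominates. Its exponent is $a+b+3=\beta$, and $\Gamma(-1/2)<0$ gives the stated sign.

**Exceptional levels.** Each $\kappa_\ell$ is analytic in $t>0$ and tends to $1$ as $t\to\infty$. Thus $\mathcal E$ is countable.

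For even $\ell\ge2$, equations (1) and (2) give $\int\arccos^2u\,\varphi_\ell w>0$. Since $\int\varphi_\ell w=0$, it follows that $\kappa_\ell<0$ for small $t$. So every such $\kappa_\ell$ has a zero. By the asymptotics, only finitely many $\kappa_\ell$ vanish at any one $t$. Hence $\mathcal E$ is infinite. ∎

## C. Proof of Proposition 2

We use two published results.

- *Mahler's bound* [15]. For each $j$ there is $C_j$ such that $|P(\pi)|\ge H^{-C_j}$ for every nonzero integer polynomial $P$ of degree at most $j$ with coefficients bounded by $H\ge2$.
- *The sublevel estimate* [16]. If a smooth real function satisfies $|f^{(j)}|\ge\delta_0$ on an interval, with $j\ge1$, then $\{|f|\le\delta\}$ has measure at most $C_j(\delta/\delta_0)^{1/j}$ in that interval.

**Step 1: reduction to a polytope.** Identify a maximal torus with $\mathbb R^r/\mathbb Z^r$. After rescaling, the metric is a rational quadratic form $Q$. Its Voronoi cell $V$ is a rational polytope, and $d_M(e,\exp H)^2=Q(H)$ for $H\in V$.

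By Schur's lemma, $K$ acts by a real scalar $\kappa_\lambda$ on the matrix coefficients of the representation with highest weight $\lambda$ and dimension $d_\lambda$. Put $t=1/(2\sigma^2)$. The Weyl character and integration formulas give

$$
\kappa_\lambda=\frac{c(t)}{d_\lambda}f(t),\qquad f(t)=\sum_\xi\pm\int_Ve^{-tQ(H)+2\pi i\xi\cdot H}\,dH.
$$

Here $c(t)>0$ does not depend on $\lambda$. The sum has one term for each pair of Weyl group elements, with $\xi\in\mathbb Z^r$ and $|\xi|\le CR$, where $R=2+|\lambda|$.

The function $f$ is entire. It is not identically zero, because $\kappa_\lambda\to1$ as $t\to\infty$. Below, "bounded" means bounded independently of $\lambda$.

**Step 2: tame numbers.** Fix a root of unity $\zeta$ whose powers include $i$ and all $e^{2\pi i\xi\cdot v}$, for $\xi\in\mathbb Z^r$ and vertices $v$ of $V$. Call a number *tame* if it has the form $P(\pi,\zeta)/(q\pi^j)$, where $j$ and $\deg P$ are bounded, and where $q$ and the coefficients of $P$ are integers of size at most $R^C$. Call a polynomial in $t$ tame if it has bounded degree and tame coefficients.

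Boundedly many sums and products preserve tameness. A nonzero tame number has modulus between $R^{-C}$ and $R^C$. For the lower bound, apply Mahler's bound to the product of the Galois conjugates of the polynomial $P(\,\cdot\,,\zeta)$.

The Taylor coefficients of $f$ at $0$ of bounded order are tame. To see this, give each face $F$ of $V$ the Lebesgue measure of a fixed rational affine parameterization. Consider the integral over $F$ of a fixed rational polynomial times $e^{2\pi i\xi\cdot H}$.

If $\xi\cdot H$ is constant on $F$, the integral is a fixed rational number times a power of $\zeta$. Otherwise, integrate by parts along an integer edge direction $e$ of $F$ with $\xi\cdot e\ne0$. This divides by $2\pi i\,\xi\cdot e$ and lowers either the degree or the dimension of the face. Induction proves the claim.

**Step 3: a triangular system.** Put

$$
I_{F,\xi}(t)=\int_Fe^{-tQ(H)+2\pi i\xi\cdot H}\,dH.
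$$

Let $H_F$ minimize $Q$ on the affine hull of $F$, and write $H=H_F+y$. Let $\eta$ be the vector parallel to $F$ with $\langle\eta,y\rangle_Q=\xi\cdot y$ for all $y$ parallel to $F$. Apply the divergence theorem on $F$ to the integrand times the vector field $ty+\pi i\eta$. This gives

$$
\big(2t^2\partial_t+2t^2Q(H_F)+t\dim F-2\pi^2Q(\eta)\big)I_{F,\xi}=\sum_{F'}p_{F'}(t)\,I_{F',\xi},
$$

where $F'$ runs over the facets of $F$ and the polynomials $p_{F'}$ are tame.

List the boundedly many integrals $I_{F,\xi}$ as $I_1,I_2,\dots$, by increasing $\dim F$. With $\vartheta=t^2\partial_t$, we obtain

$$
\vartheta I_j=p_jI_j+\sum_{l<j}p_{jl}I_l,\qquad p_j=-Q(H_F)t^2-\tfrac12t\dim F+\pi^2Q(\eta),
$$

with tame coefficients.

**Step 4: elimination.** Suppose that $g=\sum_{l\le j}c_lI_l$ is not identically zero, with tame polynomials $c_l$ and $c_j\ne0$. Then

$$
\tilde g=c_j\vartheta g-(\vartheta c_j+p_jc_j)g
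$$

is a tame combination of the $I_l$ with $l<j$. Start from $g=f$, and replace $g$ by $\tilde g$ as long as $\tilde g\not\equiv0$. After boundedly many steps, we reach $g\not\equiv0$ with $\tilde g\equiv0$.

Solving this first-order equation gives, for some $\gamma\neq0$ and all $t>0$,

$$
g(t)=\gamma\,c_j(t)\,t^{-\dim F/2}\,e^{-Q(H_F)t-\pi^2Q(\eta)/t}.
$$

A nonzero entire function cannot vanish to infinite order at $0$, so $\eta=0$. Since $g$ is entire, $P(t)=g(t)e^{Q(H_F)t}$ is then a nonzero polynomial of bounded degree.

By construction, $g$ is a tame combination of boundedly many derivatives of $f$. Step 2 therefore shows that $P$ is tame. Applying $(\partial_t+Q(H_F))^{\deg P}$ to $g$ yields

$$
\sum_{l\le J}b_l(t)f^{(l)}(t)=\gamma'e^{-Q(H_F)t},
$$

where $J\ge1$ is bounded, the $b_l$ are tame, and $|\gamma'|\ge R^{-C}$.

**Step 5: small values.** Fix a compact interval $I\subset(0,\infty)$. Step 4 gives $\max_{l\le J}|f^{(l)}|\ge\delta_0:=R^{-C}$ on $I$. The derivatives of $f$ up to order $J+1$ are bounded on $I$, directly from the definition of $f$.

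Split $I$ into $O(1/\delta_0)$ intervals, on each of which one derivative of order at most $J$ has modulus at least $\delta_0/2$. For $\delta<\delta_0/2$, the sublevel estimate gives

$$
|\{t\in I:|f(t)|\le\delta\}|\le C\delta_0^{-1}(\delta/\delta_0)^{1/J}.
$$

With $\delta=R^{-C'}$ and $C'$ large, these bounds are summable over $\lambda$. Apply the Borel–Cantelli lemma, and discard the countably many zeros of the functions $f$. For almost every $t\in I$, we get $|f(t)|\ge cR^{-C'}$ for all $\lambda$, with $c>0$ depending on $t$.

The proposition follows, since $d_\lambda\le R^C$ and one plus the Laplace eigenvalue is comparable to $R^2$. ∎

## D. Proof of the Upper Bound in Theorem 1

Fix an integer $s>\beta+D/2+1$. For $S\subset M$, let $\mathcal F_r(S,\Lambda)$ be the set of smooth functions supported within distance $\Lambda r$ of $S$ that satisfy

$$
r^j\|\nabla^jF\|_{L^2(M)}\le r^{1+(D-L)/2},\qquad 0\le j\le s.
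$$

In this section, $h$ is a small power of $1/2$. Sums over $r$ run over $h,2h,4h,\dots,1$ unless stated otherwise.

### D.1. A stability inequality

**Lemma 1.** *There is $\Lambda\ge\operatorname{diam}M$ such that, for $\nu,\nu'\in\mathcal N$ with $d_H(N,N')\le6h$,*

$$
W_2(\nu,\nu')\le CE,\qquad E:=h^k+\sum_r\ \sup_{F\in\mathcal F_r(N,\Lambda)}|(\nu'-\nu)(F)|.
$$

*Proof.* We first work in one chart from (G3). Unmarked norms are those of $L^2(dx)$.

Let $S_r$ be convolution at scale $r$ with a smooth compactly supported kernel on $\mathbb R^L$ that has integral one and vanishing moments of orders $1,\dots,k$. On $\frac12B$, for small $r$, we have $|S_ru-u|\le Cr^k$ and $|\nabla^jS_ru|\le Cr^{1-j}$ for $1\le j\le s$.

Let $\chi$ be a smooth compactly supported function equal to $1$ on the unit ball, and set

$$
\chi_r(x,y)=\chi\Big(\frac{y-S_ru(x)}{C_0r}\Big).
$$

For large $C_0$, this equals $1$ on both graphs over $\frac12B$ whenever $r\ge h$. It satisfies $|\nabla^j\chi_r|\le Cr^{-j}$, and its support has width $O(r)$ in $y$. We use it only for $r\le r_1$, where $r_1$ is a small dyadic constant, so that all supports stay inside the chart.

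Finally, let $\zeta(x)$ be a smooth cutoff equal to $1$ on $\frac13B$ and supported in $\frac12B$.

*Positions.* Put $v=\zeta\,(u'-u)$ and

$$
F(x,y)=\zeta(x)\,\big\langle S_hv(x),\,y-S_hu(x)\big\rangle\,\chi_h(x,y).
$$

Since $\|\nabla^jS_hv\|\le Ch^{-j}\|v\|$, we have $F\in C\|v\|\,\mathcal F_h(N,\Lambda)$ for large $\Lambda$. Both $S_hu-u$ and $S_hv-v$ are $O(h^k)$. Hence

$$
\nu(F)=O(h^k\|v\|),\qquad \nu'(F)=\int|v|^2w'\,dx+O(h^k\|v\|).
$$

Because $w'\ge c$, it follows that

$$
\|v\|\le CE.\tag{3}
$$

*Weights.* Let $\phi\in H^1(\mathbb R^L)$ be supported in $\frac14B$. Write

$$
\phi=\sum_{h\le r\le r_1}\phi_r+(\phi-S_h\phi),
$$

where $\phi_{r_1}=S_{r_1}\phi$ and $\phi_r=(S_r-S_{2r})\phi$ for $r<r_1$. Then $\|\nabla^j\phi_r\|\le Cr^{1-j}\|\phi\|_{H^1}$ for $0\le j\le s$. Consequently,

$$
\phi_r\chi_r\in C\|\phi\|_{H^1}\mathcal F_r(N,\Lambda),\qquad (\nu'-\nu)(\phi_r\chi_r)=\int\phi_r\,(w'-w)\,dx.
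$$

The Fourier multiplier of $I-S_h$ is $O(|h\xi|^k)$. The remainder $\phi-S_h\phi$ therefore contributes at most $Ch^k\|\phi\|_{H^1}\|\zeta(w'-w)\|_{H^{k-1}}$. Summing gives

$$
\Big|\int\phi\,(w'-w)\,dx\Big|\le CE\,\|\phi\|_{H^1}.\tag{4}
$$

*Transport.* Let $W$ be the 2-Wasserstein distance between $\nu$ and $\nu'$ in the ambient Euclidean space. It is comparable to $W_2(\nu,\nu')$, since $M$ is compact.

An optimal coupling $(Y,Y')$ satisfies $Y'\in\partial\psi(Y)$ for a lower semicontinuous convex function $\psi$ [17]. The Moreau envelope $e(z)=\min_x\{\psi(x)+|z-x|^2/2\}$ is convex, has a 1-Lipschitz gradient, and satisfies $\nabla e(Y+Y')=Y'$.

Set $\Psi(z)=e(2z)-|z|^2$. Its gradient is 2-Lipschitz and equals $Y'-Y$ at $(Y+Y')/2$. Therefore

$$
\Psi(Y')-\Psi(Y)\ge\tfrac12|Y'-Y|^2,\qquad |\nabla\Psi(Y)|\le2|Y'-Y|.
$$

Subtract a constant so that $\nu(\Psi)=0$. Using (G2), we get

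$$
(\nu'-\nu)(\Psi)\ge\tfrac12W^2,\qquad \nu(\Psi^2+|\nabla\Psi|^2)\le CW^2.
$$

Both $\Psi$ and $\nabla\Psi$ are uniformly bounded on $M$. So $\Psi_i=\theta_i\Psi$ has a $C$-Lipschitz gradient in its chart. The function $\phi(x)=\Psi_i(x,u(x))$ satisfies $\|\phi\|_{H^1}\le CW$, and also $\|(\nabla\Psi_i)(\cdot,u)\|\le CW$. By (3), (4) and Taylor's formula,

$$
(\nu'-\nu)(\Psi_i)=\int\phi\,(w'-w)\,dx+\int\big[\Psi_i(x,u')-\Psi_i(x,u)\big]w'\,dx\le C(WE+E^2).
$$

Summing over $i$ gives $W^2\le C(WE+E^2)$, and hence $W\le CE$. ∎

### D.2. Deconvolution in a tube

The operator $K$ is self-adjoint. Let $\Pi$ be the orthogonal projection onto its finite-dimensional kernel, and let $K^\dagger$ be its pseudo-inverse. Define

$$
F^\circ=F-\Pi F,\qquad T_n(F)=\frac1n\sum_{i=1}^n(K^\dagger F)(X_i),\qquad G_n(F)=T_n(F)-\nu(F^\circ).
$$

We have $KK^\dagger F=F^\circ$ and $K\nu\le C$. Proposition 1 therefore gives

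$$
\mathbb E\,G_n(F)=0,\qquad \mathbb E|G_n(F)|^2\le C\|F\|_{H^\beta}^2/n.\tag{5}
$$

**Lemma 2.** *For each fixed $\Lambda'$ and all $r\le1$,*

$$
\mathbb E\sup_{F\in\mathcal F_r(N,\Lambda')}|G_n(F)|\le Cr^{-L-m/2}n^{-1/2}.
$$

*Proof.* By (G1), the tube is covered by $O(r^{-L})$ coordinate cubes with bounded overlap and side comparable to $r$. Split $F$ with a partition of unity, and expand each piece in a Fourier series on a larger cube. This gives

$$
F=\sum_i\sum_{j\in\mathbb Z^D}c_{ij}e_{ij},
$$

where $e_{ij}$ is a fixed cutoff times the $j$-th Fourier mode of the $i$-th cube. Parseval's identity and interpolation give

$$
\sum_{i,j}(1+|j|)^{2s}|c_{ij}|^2\le Cr^{2-L},\qquad \|e_{ij}\|_{H^\beta}\le Cr^{D/2-\beta}(1+|j|)^\beta.
$$

The series converges in $H^s$, on which $G_n$ is continuous. By Cauchy–Schwarz and (5), the expected squared supremum is at most

$$
\frac Cn\,r^{2-L}\,r^{-L}\,r^{D-2\beta}\sum_j(1+|j|)^{2\beta-2s}\le\frac Cn\,r^{-2L-m}.\qquad∎
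$$

### D.3. The estimator

Choose a dyadic $h\asymp n^{-1/(2k+2L+m)}$.

**Step 1: locating the support.** Let $\{y_i\}$ be a maximal $h$-separated subset of $M$. Take standard bumps $0\le B_i\le1$, equal to $1$ on $B(y_i,2h)$ and supported in $B(y_i,3h)$. They satisfy

$$
\|B_i\|_{H^\beta}\le Ch^{-1-m/2},\qquad |\nu(\Pi B_i)|\le Ch^D=o(h^L).
$$

Split the sample into $\lceil C_1\log n\rceil$ blocks of nearly equal size. Let $b_i$ be the median of the block averages of $K^\dagger B_i$. By (5) and $k\ge2$, each block average has standard deviation

$$
O\big(h^{L+k-1}\sqrt{\log n}\big)=o(h^L).
$$

Apply Chebyshev's inequality to each block, Hoeffding's inequality to the median, and a union bound over the $O(h^{-D})$ centers. If $C_1$ is large, then with probability at least $1-1/n$,

$$
|b_i-\nu(B_i)|<c_0h^L/2\quad\text{for all }i.
$$

Set $\hat S=\{y_i:b_i\ge c_0h^L/2\}$. On this event, (G1) gives $d_H(\hat S,N)\le3h$.

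**Step 2: fitting.** Among the $\nu'\in\mathcal N$ with $d_H(N',\hat S)\le3h$, choose $\hat\nu$ to minimize, up to $1/n$, the criterion

$$
\sum_r\ \sup_{F\in\mathcal F_r(\hat S,\Lambda+3)}|T_n(F)-\nu'(F^\circ)|.
$$

If there is no such $\nu'$, return a fixed element of $\mathcal N$. The set $\hat S$ takes finitely many values, and the criterion is $W_1$-continuous in $\nu'$. Searching over a countable dense set of candidates therefore makes $\hat\nu$ measurable.

On the event of Step 1, the true $\nu$ is a candidate, $d_H(\hat N,N)\le6h$, and

$$
\mathcal F_r(N,\Lambda)\subset\mathcal F_r(\hat S,\Lambda+3)\subset\mathcal F_r(N,\Lambda+6).
$$

The triangle inequality then gives

$$
\sum_r\sup_{F\in\mathcal F_r(N,\Lambda)}|(\hat\nu-\nu)(F^\circ)|\le\Xi:=\frac1n+2\sum_r\sup_{F\in\mathcal F_r(N,\Lambda+6)}|G_n(F)|.\tag{6}
$$

**Step 3: the missing frequencies.** Let $g=\Pi(\hat\nu-\nu)\in\ker K$, so that

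$$
(\hat\nu-\nu)(F)=(\hat\nu-\nu)(F^\circ)+\langle F,g\rangle_{L^2}.\tag{7}
$$

By (G1) and $L<D$, some ball of fixed radius avoids $N\cup\hat N$. Let $\chi\ge0$ be a radial bump with a fixed profile, supported in that ball.

The space $\ker K$ is finite-dimensional, is invariant under isometries, and consists of analytic functions. Hence, uniformly in the center of the ball,

$$
\int\chi g^2\ge c\|g\|_{L^2}^2,\qquad \chi g\in C\|g\|_{L^2}\,\mathcal F_1(N,\Lambda).
$$

The second statement uses $\Lambda\ge\operatorname{diam}M$. For $F=\chi g$, the left side of (7) vanishes. So (6) gives $\|g\|_{L^2}\le C\Xi$.

Every $F\in\mathcal F_r(N,\Lambda)$ has $\|F\|_{L^2}\le r$, and $\sum_rr\le2$. By (6), (7) and Lemma 1, we obtain $W_2(\hat\nu,\nu)\le C(h^k+\Xi)$ on the event of Step 1. Off this event, the error is at most $\operatorname{diam}M$. Lemma 2 now gives

$$
\mathbb E\,W_2(\hat\nu,\nu)\le C\big(h^k+h^{-L-m/2}n^{-1/2}+n^{-1}\big)\le Cn^{-k/(2k+2L+m)}.\qquad∎
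$$

## E. Proof of the Lower Bounds

### E.1. A family of perturbations

Near a point of $f_0(Z)$, choose coordinates $(x,y)$ in which $f_0(Z)=\{y=0\}$ and $(f_0)_*\mathrm{vol}_Z=dx$. Let $b\ne0$ be a smooth function supported in $(0,1)^L$. Fix an integer $j\ge1$. Constants in this section may depend on $j$.

Define the Prouhet–Thue–Morse signs $\epsilon_l=\pm1$ and a profile $\phi$ by

$$
\prod_{i=0}^{j-1}(1-T^{2^i})=\sum_{l=0}^{2^j-1}\epsilon_lT^l,\qquad \phi(x)=\sum_{l=0}^{2^j-1}\epsilon_l\,b(x-le_1).
$$

Choose $J\asymp h^{-L}$ points $x_a$ such that the functions $\phi((x-x_a)/h)$ have disjoint supports well inside the chart. Fix a unit vector $e$ in the $y$ coordinates. For $\omega\in\{\pm1\}^J$, move $(x,0)$ to $(x,u_\omega(x)e)$, where

$$
u_\omega(x)=\eta h^k\sum_a\omega_a\,\phi\Big(\frac{x-x_a}{h}\Big).
$$

This changes $f_0$ by $O(\eta)$ in $C^k$. For a small fixed $\eta$, the resulting measures $\nu_\omega$ therefore lie in $\mathcal N$.

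The graphs are uniformly Lipschitz, so

$$
W_1(\nu_\omega,\nu_{\omega'})\ge\int d_M(\,\cdot\,,N_{\omega'})\,d\nu_\omega\ge ch^{k+L}\,\#\{a:\omega_a\ne\omega'_a\}.\tag{8}
$$

Suppose that $\omega$ and $\omega'$ differ only at $a$, and put $\tau=\nu_\omega-\nu_{\omega'}$. With $v(x)=\eta h^kb((x-x_a)/h)$, define

$$
\tau_0(F)=\int\big[F(x,v(x)e)-F(x,-v(x)e)\big]\,dx.
$$

Changing the sign of $v$ changes the sign of $\tau_0$. Hence $\tau=\pm\prod_{i<j}(1-T^{2^i})\tau_0$, where $T$ now denotes translation by $he_1$. This identity is exact, so it also controls the terms that are nonlinear in $v$. It gives

$$
|\tau(F)|\le Ch^{k+L}\min\big(\|\nabla F\|_\infty,\ h^j\|\nabla^{j+1}F\|_\infty\big),\tag{9}
$$

with derivatives and norms taken in the chart.

We use Assouad's lemma [18] in the following form. Suppose that a metric loss separates $\omega,\omega'$ by $\delta$ times their Hamming distance, and that the sample laws of neighbors are within $1/2$ in total variation. Then the minimax risk is at least $J\delta/8$.

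By (8), the minimax risk in $W_1$, and hence in $W_2$, is therefore at least $ch^k$ whenever neighbors satisfy

$$
\chi^2(K\nu_\omega,K\nu_{\omega'})=\int\frac{(K\tau)^2}{K\nu_{\omega'}}\le\frac1{2n}.\tag{10}
$$

### E.2. The lower bound in Theorem 1

Take $2j>m$. By (9), the Fourier transform of $\tau$ in the chart satisfies

$$
|\hat\tau(\xi)|\le Ch^{k+L}|\xi|\min(1,|h\xi|)^j.
$$

The densities $K\nu_{\omega'}$ are bounded below. Proposition 1 and the identity $2\beta-2=D+m$ give

$$
\chi^2\le C\|\tau\|_{H^{-\beta}}^2\le Ch^{2k+2L}\int_{\mathbb R^D}\frac{\min(1,|h\xi|)^{2j}}{|\xi|^{D+m}}\,d\xi\le Ch^{2k+2L+m}.
$$

Thus (10) holds for $h=cn^{-1/(2k+2L+m)}$. Together with Section D, this proves Theorem 1. ∎

### E.3. Proof of Theorem 3

Let $M$ be a Hadamard manifold of bounded geometry. The covariant derivatives of $\operatorname{Exp}_x$ at $v$ of each fixed order are bounded by $Ce^{C|v|}$, uniformly in $x$. Indeed, they solve the Jacobi equation with source terms that are polynomial in lower-order derivatives and in covariant derivatives of the curvature. Induction and Grönwall's inequality give the bound.

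Nonpositive curvature gives $\|(d\operatorname{Exp}_x)^{-1}\|\le1$. Hence the derivatives in $y$ of $d_M(x,y)^2=|\operatorname{Log}_xy|^2$ are bounded by $Ce^{Cd_M(x,y)}$.

Volumes of balls grow at most exponentially. By dominated convergence, $C(y,\sigma)$ is therefore smooth and positive. Let $\rho(x)$ be the distance from $x$ to the center of the chart, which we take to be relatively compact. Uniformly for $y$ in the chart,

$$
|\nabla_y^{j+1}p(x\mid y)|\le Ce^{C\rho-\rho^2/2\sigma^2},\qquad K\nu_{\omega'}(x)\ge ce^{-C\rho-\rho^2/2\sigma^2}.
$$

Applying (9) to $F=p(x\mid\cdot)$ gives

$$
\chi^2\le Ch^{2j}\int_Me^{C\rho-\rho^2/2\sigma^2}\le Ch^{2j}.
$$

For a smooth positive noise density on a closed manifold, the same bound follows directly from (9).

In both cases, (10) holds with $h=cn^{-1/(2j)}$. Thus $R_n\ge c_jn^{-k/(2j)}$ for every $j$ and all large $n$, which proves the theorem. ∎

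## F. Proof of Theorem 2

Under either hypothesis, $\|K^{-1}F\|_{L^2}\le C\|F\|_{H^\beta}$ for some $\beta\ge0$. So (5) holds with $\Pi=0$. Fix an integer $s>\beta+D/2+1$. Expanding in Laplace eigenfunctions and using Weyl's law gives

$$
\mathbb E\|T_n-\nu\|_{H^{-s}}^2\le C/n.
$$

Let $\hat\nu$ be the probability measure closest to $T_n$ in $H^{-s}$. Then $\mathbb E\|\hat\nu-\nu\|_{H^{-s}}\le Cn^{-1/2}$. Smoothing Lipschitz test functions at scale $h$ gives

$$
W_1(\hat\nu,\nu)\le Ch+Ch^{1-s}\|\hat\nu-\nu\|_{H^{-s}}.
$$

Take $h=n^{-1/(2s)}$. Since $W_2^2\le\operatorname{diam}(M)\,W_1$, the first claim holds with $\alpha=1/(4s)$.

If $\sigma\in\mathcal E$, then $\kappa_\ell=0$ for some $\ell\ge1$. With respect to normalized volume, $1\pm\varphi_\ell/2$ are distinct smooth positive probability densities with the same image under $K$. ∎
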